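# Limits of Sampling and Update Frequency Design in Proximal Variance-Reduced Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variance-reduced stochastic gradient method must decide which gradient to sample and which stored gradients to refresh. We study how much these two decisions can achieve in the general method of Morin and Giselsson, measured by the asymptotic mean-square rate at a constant step-size. Consider strongly convex sums of $n\ge3$ smooth convex terms with average condition number $\bar L/\mu\ge2$. We determine the best worst-case rate of every joint distribution of the two decisions, up to the square root of a logarithm of the spread of the update frequencies. For SAGA and L-SVRG with any sampling, the gap is an absolute constant. The result shows that frequent updates can compensate for rare sampling. Under uniform sampling, the largest smoothness constant in the complexity can be replaced by the mean of the $\lceil\sqrt n\rceil$ largest. When the sampling is free, only a constant factor remains to be gained on least squares. On *every* unregularized, strongly convex least squares problem with nonzero data vectors in dimension at least two, every instance of the method has complexity at least of order $n+\bar L/\mu$, which SAGA attains.

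## 1 Introduction

Variance-reduced stochastic gradient methods minimize a sum of $n$ functions by correcting one sampled gradient with a memory of old gradients [2–5]. Two sets of parameters describe such a method: the probability $p_i$ of sampling term $i$, and the frequency $\eta_i$ with which its stored gradient is refreshed.

Importance sampling has been analyzed for SVRG in [6], for SAGA in [7, 8] and for loopless variants in [9, 10]. Morin and Giselsson [1] allow an arbitrary joint distribution of the sampled index and the refreshed set, and Hanzely and Richtárik [11] give a related framework. When term $i$ is $L_i$-smooth, both [1] and [11] need a step-size of order at most $\min_i np_i/L_i$, however often the memory is refreshed. The best complexity obtained in [1] is of order $n+\bar L/\mu$, as in [7]. Here $\bar L$ is the mean of the $L_i$ and $\mu$ is the strong convexity constant.

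This paper asks how far these results can be improved. We identify a constant $\Lambda$, depending on both $p_i$ and $\eta_i$, that takes the place of $\max_iL_i/(np_i)$ and can be polynomially smaller. We prove linear convergence with step-sizes of order $1/\Lambda$. For $n\ge3$ and $\bar L\ge2\mu$, we prove a converse for every joint distribution. The resulting rates match up to a factor of order $\sqrt{1+\log(\eta_{\max}/\eta_{\min})}$, and up to an absolute constant for all four special cases named in [1].

Our second lower bound applies to individual problems. Take any strongly convex least squares problem without regularizer, with nonzero data vectors and at least two unknowns. No choice of sampling, update frequencies, correlation between them, or step-size improves on the SAGA complexity of [1] by more than an absolute constant.

The closest convergence result is due to Allen-Zhu [12, Lemma 3.3]. He shows that SVRG tolerates a step-size proportional to the inverse square root of its epoch length, under a mean-square smoothness condition. That analysis has one common snapshot, treats all terms alike and has no converse. Our second lower bound has an analogue for ordinary stochastic gradient descent on least squares, where mean-square stability bounds the step-size by twice the inverse trace of the Hessian [15]. A gradient memory can cancel the noise responsible for that bound, in one dimension completely, so a different argument is needed. Oracle lower bounds [14] do not supply one, since they concern specially built problems and grow only as the square root of the condition number.

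## 2 Preliminaries

We use the Euclidean norm on $\mathbb R^N$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $t_+=\max(t,0)$, and $a\asymp b$ if $a/b$ lies between two positive absolute constants.

The Bregman divergence of $f$ is $D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. If $f$ is convex and $L$-smooth, then [17, Theorem 2.1.5]
$$\tfrac1{2L}\|\nabla f(u)-\nabla f(x)\|^2\le D_f(u,x)\le\tfrac L2\|u-x\|^2. \tag{1}$$
Exchanging $u$ and $x$ and adding shows that $\nabla f$ is $\frac1L$-cocoercive. If $f$ is $\mu$-strongly convex, then $D_f(u,x)\ge\frac\mu2\|u-x\|^2$.

## 3 Problem and Algorithm

The problem is
$$\min_{x\in\mathbb R^N}\ g(x)+F(x),\qquad F=\tfrac1n\textstyle\sum_{i=1}^nf_i,$$
and its solution is denoted $x^\star$. The following assumption holds throughout.

**Assumption 3.1 (Problem Class).** The function $g$ is closed, convex and proper. Each $f_i$ is convex and $L_i$-smooth with $L_i>0$. The function $F$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L\le\bar L=\frac1n\sum_iL_i$ and $L_i\le nL$.

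The last condition loses no generality, since convexity of the other terms makes $f_i$ $nL$-smooth. Our worst-case lower bounds also need the following.

**Assumption 3.2 (Non-Degeneracy).** $n\ge3$ and $\bar L\ge2\mu$.

By a *least squares problem* we mean $g=0$ and $f_i(x)=\frac12(\langle v_i,x\rangle-b_i)^2$, where the $v_i$ span $\mathbb R^N$.

**Algorithm 1 (PVRSG [1]).** Choose $\lambda>0$ and $x^0,y_1^0,\dots,y_n^0$. For $k=0,1,\dots$, draw $(I^k,U^k)\in\{1,\dots,n\}\times\{0,1\}^n$ independently from a fixed distribution and set
$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\lambda g}\Big(x^k-\tfrac\lambda n\Big(\tfrac1{p_{I^k}}\big(\nabla f_{I^k}(x^k)-y^k_{I^k}\big)+\textstyle\sum_iy_i^k\Big)\Big),\\
y_i^{k+1}&=y_i^k+U_i^k\big(\nabla f_i(x^k)-y_i^k\big).
\end{aligned}$$

Here $p_i=P(I^k=i)>0$, and $\eta_i=P(U_i^k=1)>0$ is the *update frequency*. Within one iteration, $I^k,U_1^k,\dots,U_n^k$ may be arbitrarily dependent. We write $p(S)=\sum_{i\in S}p_i$ and $\eta_\Sigma=\sum_i\eta_i$. The history before the $k$th draw is $\mathcal F^k$.

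**SAGA** has $U_i^k=\mathbf 1_{i=I^k}$, so $\eta_i=p_i$.

**L-SVRG** refreshes all $y_i$ on one coin toss, independent of $I^k$.

**IL-SVRG** and **q-SAGA** use one coin per index and a uniformly drawn set of indices, respectively. Like L-SVRG, they have equal update frequencies.

**Definition 3.1 (Rate and Complexity).** A start is *coherent* if $y_i^0=\nabla f_i(\hat x)$ for all $i$, with $x^0,\hat x\in\operatorname{dom}g$. The *rate* $\rho$ on a problem is the supremum of all $r\in(0,1)$ such that
$$\mathbb E\|x^k-x^\star\|^2\in\mathcal O((1-r)^k)$$
from every coherent start. If there is no such $r$, then $\rho=0$. The *best worst-case rate* of a distribution is $\rho^\star=\sup_\lambda\inf\rho$, where the infimum is over all problems satisfying Assumption 3.1 with the given constants.

The *cost* is the expected number of gradients evaluated per iteration, $\mathbb E|\{I^k\}\cup\{i:U_i^k=1\}|$. The *complexity* is $\text{cost}/\rho$, and the *worst-case complexity* is $\text{cost}/\rho^\star$.

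The cost is at least $\max(1,\eta_\Sigma)$. Complexity is the coefficient of $\log\frac1\epsilon$ in bounds such as those of [1]. Since only coherent starts are used, our lower bounds also cover the coherent setting of [1, Theorem 4.2].

## 4 Convergence Analysis

Let $K_i=\frac{L_i}{np_i}$ and $K_{\max}=\max_iK_i$. Theorems 4.1 and 4.2 of [1] require $\lambda<2/K_{\max}$ and certify rates of at most $\mu/K_{\max}$. The following quantity replaces $K_{\max}$.

**Definition 4.1 (Effective Smoothness).** A *band* is a set $\{i:2^j\le\eta_i/\eta_{\min}<2^{j+1}\}$ with $j\in\{0,1,\dots\}$. A nonempty set of indices $S$ is *admissible* if $\sum_{i\in S\cap B}L_i\le nL$ for every band $B$. Define
$$Q(S)=\sum_{i\in S}\frac{p_i}{\eta_i}K_i^2,\qquad
\Lambda=\max\Big\{L,\ \max_{S\text{ admissible}}\min\Big(\min_{i\in S}K_i,\ \sqrt{Q(S)}\Big)\Big\}.$$
Let $J$ be the smallest number of bands met by a set attaining the inner maximum.

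We have $J\le1+\log_2(\eta_{\max}/\eta_{\min})$. Since $L\le\bar L=\sum_ip_iK_i$, we also have $\Lambda\le K_{\max}$. If $L=\bar L$, every nonempty set is admissible. A group of terms thus restricts the step-size only if it is both sampled too rarely, making its $K_i$ large, and refreshed too rarely, making $Q(S)$ large.

For the analysis, put
$$d_i^k=\tfrac\lambda n\big(\nabla f_i(x^k)-y_i^k\big),\qquad \xi^k=\tfrac1{p_{I^k}}d^k_{I^k}-\textstyle\sum_id_i^k,\qquad \Phi=\lambda\big(g+F-\min(g+F)\big).$$
Then $x^{k+1}=\operatorname{prox}_{\lambda g}(x^k-\lambda\nabla F(x^k)-\xi^k)$, with $\mathbb E[\xi^k|\mathcal F^k]=0$ and $\mathbb E[\|\xi^k\|^2|\mathcal F^k]\le\sum_i\|d_i^k\|^2/p_i$. We start from a standard inequality, compare [12, Lemma 3.2].

**Proposition 4.1.** If $\lambda L<1$ and $u\in\operatorname{dom}g$ is $\mathcal F^k$-measurable, then
$$\mathbb E\big[\|x^{k+1}-u\|^2+2\Phi(x^{k+1})\,\big|\,\mathcal F^k\big]\le\|x^k-u\|^2-2\lambda D_F(u,x^k)+2\Phi(u)+\frac{\mathbb E[\|\xi^k\|^2|\mathcal F^k]}{1-\lambda L}.$$

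*Proof.* See Appendix A.

In the next two lemmas, $\lambda L\le\frac12$ and $x^0\in\operatorname{dom}g$. Let $r=\min(\lambda\mu,\eta_{\min}/8)$ and $\omega=1/(1-r)\le\frac87$. For a horizon $\bar k$, write $\Sigma[\alpha_k]=\sum_{k=0}^{\bar k}\omega^k\,\mathbb E\alpha_k$ and
$$\mathcal P=\Sigma[\Phi(x^k)],\qquad\mathcal V=\Sigma[\|\xi^k\|^2],\qquad\mathcal D(H)=\Sigma\Big[\textstyle\sum_{i\in H}\|d_i^k\|^2/p_i\Big].$$
Terms written $\mathcal O(1)$ are bounded independently of $\bar k$.

**Lemma 4.1 (Dual Error from the Sampling).** If $K_i\le K$ for all $i\in H$, then $\mathcal D(H)\le10\lambda K\mathcal P+\mathcal O(1)$.

*Proof.* See Appendix A.

**Lemma 4.2 (Dual Error from the Update Frequency).** Every nonempty subset $H$ of a band contains an admissible set $S$ such that
$$\mathcal D(H)\le480\lambda^2Q(S)(\mathcal P+\mathcal V)+\mathcal O(1).$$

*Proof.* See Appendix A.

Lemma 4.1 compares the stored gradients with those at $x^\star$, as in [1]. Lemma 4.2 compares them with those at an earlier iterate, a device related to the arguments of [12, 16]. That iterate precedes the draws being averaged over, so their joint distribution does not matter.

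The lower bounds rest on the next two lemmas.

**Lemma 4.3 (Rate Obstructions).** On a least squares problem, $\rho\le2\lambda\mu_0$, where $\mu_0$ is the smallest eigenvalue of $\nabla^2F$. If $\rho>0$, then $\lambda\|\nabla^2F\|<2$. If there is a $j$ such that $v_i$ is not a multiple of $v_j$, then $\rho\le\eta_i$.

*Proof.* See Appendix A.

**Lemma 4.4 (Scalar Stability).** Let $N=1$, $g=0$ and $f_i(x)=\frac n2c_ix^2$, where $c_i\ge0$ and $c=\sum_ic_i>0$. If $\rho>0$, then
$$\Gamma:=\sum_i\frac{\lambda^2c_i^2}{p_i(\eta_i+\lambda c)}<24.$$

*Proof.* See Appendix A.

**Theorem 4.1 (Convergence).** If $\lambda\le\frac1{40\Lambda}$, then from any initial points
$$\mathbb E\|x^k-x^\star\|^2\in\mathcal O\big((1-\min(\lambda\mu,\eta_{\min}/8))^k\big).$$

*Proof.* See Appendix B.

**Theorem 4.2 (Best Worst-Case Rate).** Under Assumption 3.2, every distribution of $(I^k,U^k)$ satisfies
$$\min\Big(\frac{\eta_{\min}}8,\frac\mu{40\Lambda}\Big)\le\rho^\star\le\min\Big(\eta_{\min},\frac{100\sqrt J\,\mu}\Lambda\Big).$$
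If also $\sqrt J\mu\le\eta_{\min}\Lambda$, the class contains a one-dimensional least squares problem with $\rho=0$ for every $\lambda\ge50\sqrt J/\Lambda$.

*Proof.* See Appendix B.

Both bounds depend only on the marginals $p_i$ and $\eta_i$. Under Assumption 3.2, coherent updates or any other dependence between the draws can therefore change $\rho^\star$ by at most a factor of order $\sqrt J$.

## 5 Special Cases

The four named methods all have $J=1$, whatever the sampling.

**Corollary 5.1 (SAGA).** Under Assumption 3.2, SAGA has $\rho^\star\asymp\min(p_{\min},\mu/K_{\max})$.

*Proof.* See Appendix C.

**Corollary 5.2 (Equal Update Frequencies).** Under Assumption 3.2, if $\eta_i=\eta$ for all $i$, then $\rho^\star\asymp\min(\eta,\mu/\Lambda)$. If moreover $p_i=\frac1n$ and $L_i=\bar L$ for all $i$, then
$$\Lambda\asymp\min\Big(\bar L,\sqrt{L\bar L/\eta}\Big).$$

*Proof.* See Appendix C.

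The dependence on $K_{\max}$ in [1] is thus correct for SAGA but not in general for the other three methods. For L-SVRG, the large numerical constants can be removed from the step-size bounds. Let $\Lambda_0$ be the unique positive solution of
$$\sum_ip_iK_i\big(K_i-(1-\eta)\Lambda_0\big)_+=\eta\Lambda_0^2. \tag{2}$$

**Theorem 5.1 (L-SVRG Step-Size).** If $1/\lambda>\Lambda_0+L$, then L-SVRG has $\rho>0$ on every problem in the class. If $L=\bar L$, $\mu\le\min_iL_i/n$ and $1/\lambda\le\Lambda_0-\frac32\bar L$, then it has $\rho=0$ on some problem in the class.

*Proof.* See Appendix B.

As an example, take uniform sampling with $n=10^4$, $L_1=100$, all other $L_i=1$, $L=\bar L$, $\mu=10^{-4}$ and $\eta=0.01$. Then $\Lambda_0\approx9.517$, so $\lambda=0.094$ is safe and $\lambda=0.125$ is not. The maximal step-size in [1, Corollary 5.2] is about $0.005$.

## 6 Sampling Design

A longer step lowers the complexity only if the updates that permit it are cheap enough. When the sampling is prescribed, they can be.

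**Corollary 6.1 (Optimal Updates for Uniform Sampling).** Let Assumption 3.2 hold, with $L=\bar L$ and $L_1\ge\dots\ge L_n$. Put $m=\lceil\sqrt n\rceil$ and $\hat L=\frac1m\sum_{i\le m}L_i$. Among all distributions with $p_i=\frac1n$, the smallest worst-case complexity is
$$\asymp n+\hat L/\mu.$$
This order is attained with $\lambda=1/(80\hat L)$ by refreshing $y_{I^k}$ and one further $y_i$, where $i\le m$ is drawn with probability proportional to $L_i$.

*Proof.* See Appendix C.

For instance, let $L_1=\sqrt n$, all other $L_i=1$ and $\mu\le1/n$. Then $\hat L\le2$. The complexity is smaller by a factor of order $\sqrt n$ than that of uniform SAGA, and than anything the theorems of [1] certify under uniform sampling.

When the sampling is free, SAGA with the distribution of [1, Corollary 6.1] has complexity at most $n+4\bar L/\mu$. A worst-case lower bound would leave open that a design fitted to the data does much better. For least squares, this does not happen on any data set covered by the next theorem.

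**Theorem 6.1 (Every Least Squares Problem).** There are absolute constants $C_0,c_0>0$ with the following property. Take any least squares problem with all $v_i\neq0$. Let $L_i=\|v_i\|^2$, and let $\mu$ be the smallest eigenvalue of $\nabla^2F$. For every distribution of $(I^k,U^k)$, $\rho>0$ implies
$$\lambda\bar L\le C_0+8\eta_\Sigma.$$
If $N\ge2$, every distribution and every step-size has complexity at least $c_0(n+\bar L/\mu)$ on this problem.

*Proof.* See Appendix B.

The distribution and the step-size may depend on the whole data set. The condition $N\ge2$ cannot be dropped: as observed in [1], L-SVRG with $p_i\propto L_i$ has an exact gradient estimate on one-dimensional least squares.

## 7 Conclusion

Sampling and update frequencies can be traded against each other. Under Assumption 3.2, the constant $\Lambda$ describes this trade-off up to a factor of order $\sqrt J$. For uniform sampling, it can improve the complexity bounds of [1] by a factor of order $\sqrt n$. For freely chosen sampling, the SAGA design of [1] is within an absolute constant of the best instance of Algorithm 1 on each least squares problem with $N\ge2$ covered by Theorem 6.1. We have not closed the gap $\sqrt J$ for widely spread update frequencies, and the absolute constants are not optimized. The lower bounds concern asymptotic mean-square rates and do not address transient behavior.

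## Appendix A: Proofs of Proposition and Lemmas

**Proof of Proposition 4.1.** Write $x,x^+,\xi$ for $x^k,x^{k+1},\xi^k$. The point $x^+$ minimizes the $1$-strongly convex function
$$v\mapsto\lambda g(v)+\langle\lambda\nabla F(x)+\xi,v-x\rangle+\tfrac12\|v-x\|^2.$$
Comparing its values at $x^+$ and $u$, and using $D_F(x^+,x)\le\frac L2\|x^+-x\|^2$, gives
$$\begin{aligned}\|x^+-u\|^2+2\Phi(x^+)\le{}&\|x-u\|^2-2\lambda D_F(u,x)+2\Phi(u)+2\langle\xi,u-x\rangle\\&-2\langle\xi,x^+-x\rangle-(1-\lambda L)\|x^+-x\|^2.\end{aligned}$$
The second line is at most $\|\xi\|^2/(1-\lambda L)$, and $\langle\xi,u-x\rangle$ has conditional mean zero. ∎

**Proof of Lemma 4.1.** Fix $i$ and let $y_i^\star=\nabla f_i(x^\star)$. Put $\alpha_k=\mathbb E\|\nabla f_i(x^k)-y_i^\star\|^2$ and $\beta_k=\mathbb E\|y_i^k-y_i^\star\|^2$. Then $\beta_{k+1}=(1-\eta_i)\beta_k+\eta_i\alpha_k$, so
$$(\eta_i-r)\Sigma[\beta_k]\le\eta_i\Sigma[\alpha_k]+\mathcal O(1).$$
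Hence $\Sigma[\beta_k]\le\frac87\Sigma[\alpha_k]+\mathcal O(1)$, and
$$\Sigma[\|\nabla f_i(x^k)-y_i^k\|^2]\le2\Sigma[\alpha_k]+2\Sigma[\beta_k]\le5\Sigma[\alpha_k]+\mathcal O(1).$$
By (1) and $-\nabla F(x^\star)\in\partial g(x^\star)$,
$$\sum_{i\in H}\frac{\lambda^2}{n^2p_i}\|\nabla f_i(x)-y_i^\star\|^2\le2\lambda^2KD_F(x,x^\star)\le2\lambda K\Phi(x).$$
The last two displays give the claim. ∎

**Proof of Lemma 4.2.** Let $\eta=\min_{i\in H}\eta_i$, so that $\eta\le\eta_i<2\eta$ on $H$. For $x\ne u$, put
$$c_i=\frac{\langle\nabla f_i(x)-\nabla f_i(u),x-u\rangle}{n\|x-u\|^2}.$$
Then $0\le c_i\le L_i/n=p_iK_i$ and $\sum_{i\in H}c_i\le L$.

Under these constraints, $\sum_{i\in H}K_ic_i$ has a maximizer with at most one coordinate strictly between its bounds. The coordinates at their upper bounds form an admissible or empty set, and every singleton is admissible. The maximum is therefore at most $2\sum_{i\in S}p_iK_i^2\le4\eta Q(S)$ for some admissible $S\subseteq H$. Cocoercivity now gives, for all $x$ and $u$,
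$$\sum_{i\in H}\frac{\lambda^2}{n^2p_i}\|\nabla f_i(x)-\nabla f_i(u)\|^2\le\kappa\|x-u\|^2,\qquad\kappa=4\lambda^2\eta Q(S). \tag{3}$$

Let $s=\lceil3/\eta\rceil\le4/\eta$. Given $k$, let $t=(k-s)_+$. Proposition 4.1 with $u=x^t$ shows that, for $t\le l\le k$,
$$\mathbb E\|x^l-x^t\|^2\le R_k:=2s\,\mathbb E\Phi(x^t)+2\sum_{j=t}^{k-1}\mathbb E\|\xi^j\|^2. \tag{4}$$
Since $U_i^l$ is independent of $\mathcal F^l$,
$$\begin{aligned}\mathbb E\|y_i^k-\nabla f_i(x^t)\|^2={}&(1-\eta_i)^{k-t}\,\mathbb E\|y_i^t-\nabla f_i(x^t)\|^2\\&+\sum_{l=t}^{k-1}\eta_i(1-\eta_i)^{k-1-l}\,\mathbb E\|\nabla f_i(x^l)-\nabla f_i(x^t)\|^2.\end{aligned}$$
The weights in the last sum are at most $2\eta(1-\eta)^{k-1-l}$, and these bounds add up to at most $2$.

Let $\Delta_k=\sum_{i\in H}\mathbb E\|d_i^k\|^2/p_i$. Splitting $\nabla f_i(x^k)-y_i^k$ at $\nabla f_i(x^t)$ and using (3) and (4) gives
$$\Delta_k\le2(1-\eta)^{k-t}\Delta_t+6\kappa R_k.$$
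Since $sr\le\frac12$, we have $\omega^s\le2$, so $\Sigma[R_k]\le4s(\mathcal P+\mathcal V)+\mathcal O(1)$. Using $(1-\eta)^s\le e^{-3}$,
$$\mathcal D(H)\le4e^{-3}\mathcal D(H)+24\kappa s(\mathcal P+\mathcal V)+\mathcal O(1).$$
The claim follows from $4e^{-3}<\frac15$ and $\kappa s\le16\lambda^2Q(S)$. ∎

**Notation for least squares.** Subtracting $x^\star$ from $x^k$ and $\nabla f_i(x^\star)$ from $y_i^k$ reduces the iteration to the case $b_i=0$, $x^\star=0$. Put
$$a_i=\sqrt{\lambda/n}\,v_i,\qquad A_i=a_ia_i^\top,\qquad A_S=\textstyle\sum_{i\in S}A_i,\qquad A=\sum_iA_i=\lambda\nabla^2F,\qquad M=\mathrm{Id}-A.$$
From a coherent start we have $y_i^k=\nabla f_i(\phi_i^k)$, where $\phi_i^0=\hat x$ and
$$x^{k+1}=Mx^k-\xi^k,\qquad\phi_i^{k+1}=\phi_i^k+U_i^k(x^k-\phi_i^k). \tag{5}$$
Moreover, $d_i^k=a_ie_i^k$ with $e_i^k=\langle a_i,x^k-\phi_i^k\rangle$. If $\hat x=0$, the recursion $\mathbb E\|\phi_i^{k+1}\|^2=(1-\eta_i)\mathbb E\|\phi_i^k\|^2+\eta_i\mathbb E\|x^k\|^2$ gives
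$$\textstyle\sum_k\mathbb E\|\phi_i^k\|^2=\sum_k\mathbb E\|x^k\|^2. \tag{6}$$

**Proof of Lemma 4.3.** By (5), $\mathbb E\|x^k\|^2\ge\|M^kx^0\|^2$. Taking eigenvectors for $x^0$ proves the first two claims.

For the third, choose $u$ with $\langle a_j,u\rangle=0\ne\langle a_i,u\rangle$, and start with $\hat x=u$. Suppose $\mathbb E\|x^k\|^2\in\mathcal O(\beta^k)$. The conditional second moment of $\langle u,\xi^k\rangle$ is the variance of $Z_l=\langle u,a_l\rangle e_l^k/p_l$ under $l\sim p$. This variance equals
$$\sum_{l<l'}p_lp_{l'}(Z_l-Z_{l'})^2\ge p_ip_jZ_i^2.$$
Since $\mathbb E\|\xi^k\|^2\le\mathbb E\|x^{k+1}\|^2$, we get $\mathbb E(e_i^k)^2\in\mathcal O(\beta^k)$, and hence $\mathbb E\langle a_i,\phi_i^k\rangle^2\in\mathcal O(\beta^k)$. But $\phi_i^k=u$ with probability at least $(1-\eta_i)^k$, so $\beta\ge1-\eta_i$. ∎

**Proof of Lemma 4.4.** Here $A_i=\lambda c_i$, and $A=\lambda c<2$ by Lemma 4.3. Start from $x^0=1$, $\hat x=0$, and define the finite sums
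$$X=\textstyle\sum_k\mathbb E(x^k)^2,\qquad V=\sum_k\mathbb E(\xi^k)^2,\qquad E_i=\sum_k\mathbb E(x^k-\phi_i^k)^2.$$
By (5), $X-1=(1-A)^2X+V$, so
$$V<(2-A)AX. \tag{7}$$
By (6), $E_i\le4X$ and $Y_i:=\sum_k\mathbb E[x^k\phi_i^k]=X-E_i/2$.

Multiply the two recursions in (5), take expectations and sum over $k$. This gives
$$Y_i=(1-A)\big((1-\eta_i)Y_i+\eta_iX\big)-C_i,\qquad C_i=\textstyle\sum_k\mathbb E[\xi^kU_i^k(x^k-\phi_i^k)],$$
which rearranges to
$$AX=\tfrac12\big(\eta_i+(1-\eta_i)A\big)E_i-C_i. \tag{8}$$
Whatever the joint distribution, Cauchy–Schwarz gives $|C_i|\le\sqrt{V\eta_iE_i}$. Define $\zeta\ge0$ by $\zeta^2=(\eta_i+A)E_i/(2AX)$. Then (7) and (8) imply $1\le\zeta^2+2\zeta$, so $\zeta^2\ge(\sqrt2-1)^2>\frac16$. Thus $E_i\ge AX/(3(\eta_i+A))$.

Finally, $(\sum_id_i^k)^2\le A\sum_iA_i(x^k-\phi_i^k)^2$, and therefore
$$V=\sum_i\frac{A_i^2E_i}{p_i}-\sum_k\mathbb E\Big(\sum_id_i^k\Big)^2\ge\frac{AX}3\Gamma-4A^2X.$$
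Together with (7), this gives $\Gamma<3(2+3A)<24$. ∎

## Appendix B: Proofs of Theorems

**Proof of Theorem 4.1.** The first iteration has finitely many outcomes and ends in $\operatorname{dom}g$, so we may assume $x^0\in\operatorname{dom}g$. Since $L\le\Lambda$, we have $\lambda L\le\frac12$. Apply Proposition 4.1 with $u=x^\star$, use strong convexity, multiply by $\omega^{k+1}$ and sum over $k<\bar k$. This gives
$$\tfrac12\omega^{\bar k}\,\mathbb E\|x^{\bar k}-x^\star\|^2+\mathcal P\le\tfrac87\mathcal V+\mathcal O(1). \tag{9}$$

Apply Lemma 4.1 to $\{i:K_i\le\Lambda\}$, and Lemma 4.2 to the remaining indices of each band. Let $S$ be the union of the sets supplied by Lemma 4.2. If $S$ is nonempty, it is admissible and $\min_{i\in S}K_i>\Lambda$, so Definition 4.1 forces $Q(S)\le\Lambda^2$. Hence
$$\mathcal V\le\mathcal D(\{1,\dots,n\})\le\tfrac14\mathcal P+\tfrac3{10}(\mathcal P+\mathcal V)+\mathcal O(1)\le\tfrac{13}{14}\mathcal V+\mathcal O(1),$$
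where the last step uses (9). So $\mathcal V$ is bounded independently of $\bar k$, and (9) gives the rate. ∎

**Proof of Theorem 4.2.** The left inequality follows from Theorem 4.1. For the rest we use the problems of Lemma 4.4. They belong to the class whenever $c_i\le L_i/n$ and $\mu\le c\le L$.

Let $\eta_i=\eta_{\min}$. Since $n\ge3$, some $j\ne i$ has $L_j/n\le\bar L/2$. Since $\mu\le\bar L/2$, we can take $c_j=0$ and all other $c_l$ positive, with $c=\mu$. On this problem, Lemma 4.3 gives
$$\rho\le\min(\eta_{\min},2\lambda\mu). \tag{10}$$
This proves the right inequality when $\sqrt J\mu>\eta_{\min}\Lambda$. Otherwise the right inequality follows from (10) and the last claim of the theorem, which we now prove.

If $\Lambda=L$, take $c=L$. Then $\lambda c\ge2$, so $\rho=0$.

If $\Lambda>L$, take a maximizing set that meets $J$ bands, and let $S$ be its part in the band contributing most to $Q$. Then $Q(S)\ge\Lambda^2/J$, and $K_i\ge\Lambda$ on $S$. Put $c_i=L_i/n=p_iK_i$ on $S$, so that $c_S:=\sum_{i\in S}c_i\le L$. Choose the remaining $c_i$ so that $c=\max(c_S,\mu)$.

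Let $\eta=\max_{i\in S}\eta_i$ and $W=\sum_{i\in S}p_iK_i^2$. Then $W\ge\eta\Lambda^2/(2J)$ and $W\ge\Lambda c_S$. For $\lambda\Lambda\ge50\sqrt J$, the hypothesis $\sqrt J\mu\le\eta_{\min}\Lambda$ gives
$$\frac1\Gamma\le\frac{\eta+\lambda c}{\lambda^2W}\le\frac{2J}{(\lambda\Lambda)^2}+\max\Big(\frac1{\lambda\Lambda},\frac{2J\mu}{\lambda\eta\Lambda^2}\Big)\le\frac2{2500}+\frac2{50}<\frac1{24}.$$
By Lemma 4.4, $\rho=0$. ∎

**Proof of Theorem 5.1.** From a coherent start, $y_i^k=\nabla f_i(\phi^k)$ for a single point $\phi^k\in\operatorname{dom}g$. For the first claim we drop the index $k$ and condition on $\mathcal F^k$. Put
$$Z=\eta\|x-\phi\|^2+2(1-\eta)\lambda D_F(\phi,x),\qquad\theta=\frac{\lambda\Lambda_0}{1-\lambda L}<1.$$
As in [13], we bound the variance by the divergences between $\phi$ and $x$. Use $K_i\le(1-\eta)\Lambda_0+(K_i-(1-\eta)\Lambda_0)_+$ together with (1) and (2):
$$\mathbb E\|\xi\|^2\le\lambda^2\sum_i\tfrac2nK_iD_{f_i}(\phi,x)\le\lambda^2\big(2(1-\eta)\Lambda_0D_F(\phi,x)+\eta\Lambda_0^2\|x-\phi\|^2\big)\le\lambda\Lambda_0Z.$$
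Define
$$\mathcal L_1=\|x-\phi\|^2+2\Phi(x)+\tfrac{2(1-\eta)}\eta\Phi(\phi),\qquad\mathcal L_2=\|x-x^\star\|^2+2\Phi(x)+\Phi(\phi).$$
Average Proposition 4.1 at $u=x$ and $u=\phi$ with weights $\eta$ and $1-\eta$. Since the coin is independent of $I^k$, this gives $\mathbb E\mathcal L_1^+\le\mathcal L_1-(1-\theta)Z$. The choice $u=x^\star$ gives
$$\mathbb E\mathcal L_2^+\le\mathcal L_2-\lambda\mu\|x-x^\star\|^2-\Phi(x)-\eta\Phi(\phi)+Z.$$
Hence $\mathcal L_1+\frac{1-\theta}2\mathcal L_2$ decreases in expectation by at least
$$\tfrac{1-\theta}2\big(\eta\|x-\phi\|^2+\lambda\mu\|x-x^\star\|^2+\Phi(x)+\eta\Phi(\phi)\big).$$
This is at least a fixed positive fraction of its value, so $\rho>0$.

For the second claim, let $S=\{i:K_i>(1-\eta)\Lambda_0\}$, which is nonempty by (2). Take $c_i=L_i/n$ on $S$ and $c_i=0$ elsewhere. This problem is in the class. Suppose $\rho>0$.

In the proof of Lemma 4.4 we now have $C_i=0$, and all $E_i$ equal one number $E>0$. With $\gamma=\eta+(1-\eta)A$, equation (8) reads $2AX=\gamma E$. By (2) and $\lambda\Lambda_0\ge1$,
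$$V=\Big(\lambda^2\sum_{i\in S}p_iK_i^2-A^2\Big)E\ge(\lambda\Lambda_0\gamma-A^2)E.$$
Since $A<2$, we have $A\le2\gamma$. Then (7) gives $\lambda\Lambda_0<1+\frac32A\le1+\frac32\lambda\bar L$, contradicting the hypothesis. ∎

**Proof of Theorem 6.1.** Assume $\rho>0$. The eigenvalues of $A$ lie in $(0,2)$ by Lemma 4.3, and $\operatorname{tr}A=\lambda\bar L$.

*Step 1: rarely sampled sets have little curvature.* We show that every nonempty set of indices $T$ satisfies
$$\|A_T\|\le4\sqrt{p(T)}. \tag{11}$$
Let $\pi=p(T)$ and $\eta_i'=P(U_i^k=1\mid I^k\in T)$. Start from $\hat x=0$ and any $x^0$. Let $\bar x^k,\bar\phi_i^k$ be the means of $x^k,\phi_i^k$ given $I^0,\dots,I^{k-1}\in T$. The draws remain independent under this conditioning, so
$$\bar x^{k+1}=\bar x^k-\frac1\pi\sum_{i\in T}A_i(\bar x^k-\bar\phi_i^k)-\sum_{i=1}^nA_i\bar\phi_i^k,\qquad\bar\phi_i^{k+1}=\bar\phi_i^k+\eta_i'(\bar x^k-\bar\phi_i^k).$$
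Since $\pi^k\|\bar x^k\|^2\le\mathbb E\|x^k\|^2$, we have $\bar x^k\in\mathcal O(\pi^{-k/2})$, and the same then holds for $\bar\phi_i^k$.

For $\tau>1+\pi^{-1/2}$, the series $\tilde x=\sum_k(1-\tau)^{-k}\bar x^k$ therefore converges. The corresponding series of $\bar\phi_i^k$ equals $-\theta_i\tilde x$, where $\theta_i=\eta_i'/(\tau-\eta_i')\in[0,1]$. The first recursion becomes
$$\Big(\tau\,\mathrm{Id}+\sum_{i=1}^n\theta_iA_i-\frac1\pi\sum_{i\in T}(1+\theta_i)A_i\Big)\tilde x=(\tau-1)x^0.$$
As $x^0$ is arbitrary, the symmetric matrix on the left is nonsingular for all such $\tau$. It is continuous in $\tau$ and positive definite for large $\tau$, so it is positive definite throughout. Hence $\|A_T\|/\pi\le\tau+2$. Letting $\tau\downarrow1+\pi^{-1/2}$ proves (11).

*Step 2: recent noise appears in the dual errors.* Fix $\hat x=0$ and an $x^0$ with $\langle a_i,x^0\rangle\ne0$ for all $i$. Define
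$$\mathcal E_i=\textstyle\sum_k\mathbb E(e_i^k)^2,\qquad V(u)=\sum_k\mathbb E\langle u,\xi^k\rangle^2,\qquad m_i=\lfloor1/\eta_i\rfloor.$$
Then $0<\mathcal E_i<\infty$, by the choice of $x^0$ and (6). Extend $x^k,\phi_i^k,e_i^k,\xi^k$ by zero to $k<0$. With $m=2m_i$, we have for every $k\in\mathbb Z$
$$\langle a_i,x^{k+m}-x^k\rangle=e_i^{k+m}-e_i^k+\eta_i\sum_{l=k}^{k+m-1}e_i^l+\sum_{l=k}^{k+m-1}(U_i^l-\eta_i)e_i^l.$$
The last sum consists of martingale differences. In the norm $(\sum_{k\in\mathbb Z}\mathbb E(\cdot)^2)^{1/2}$, the right side is therefore at most
$$\big(2+m\eta_i+\sqrt{m\eta_i}\big)\sqrt{\mathcal E_i}\le\sqrt{30\mathcal E_i}.$$
By (5), $x^{k+m}-x^k$ is an $\mathcal F^{k_+}$-measurable vector minus $\sum_{t=0}^{m-1}M^t\xi^{k+m-1-t}$. By orthogonality, the squared norm of the left side is at least $\sum_{t=0}^{m-1}V(M^ta_i)$.

Define the positive semidefinite matrices $G_0=\mathrm{Id}$ and $G_t=\frac12(M^{2t}+M^{2t+1})$ for $t\ge1$. Since $V$ is convex and nonnegative,
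$$\sum_{t=0}^{m_i-1}V(G_ta_i)\le30\,\mathcal E_i. \tag{12}$$

Let $\alpha$ be an eigenvalue of $A$, let $g_t(\alpha)$ be the corresponding eigenvalue of $G_t$, and put $\beta=1-\alpha$. Then
$$\sum_{t\ge0}\alpha\beta^{4t}\frac{(1+\beta)^2}4=\frac{1+\beta}{4(1+\beta^2)}.$$
The sum $\sum_t\alpha g_t(\alpha)^2$ is obtained by raising the first term of this series to $\alpha$. Consequently,
$$\sum_tG_tAG_t\preceq\tfrac52\mathrm{Id},\qquad\text{and}\qquad\sum_t\alpha g_t(\alpha)^2\ge\tfrac14\ \text{ if }\alpha\le1. \tag{13}$$

*Step 3: stability limits the interaction between terms.* For a set of indices $S$, let $S(t)=\{i\in S:m_i>t\}$ and
$$\mathcal N(S)^2=\sum_{t\ge0}\big\|G_t^{1/2}A_{S(t)}G_t^{1/2}\big\|_F^2=\sum_{t\ge0}\ \sum_{i,j\in S(t)}\langle a_i,G_ta_j\rangle^2.$$
By the triangle inequality, $\mathcal N$ is subadditive on disjoint unions. We show that $\mathcal N(\{1,\dots,n\})\le76$.

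Order the indices so that $s_i=\mathcal E_i/p_i$ is nondecreasing. For $\ell\ge0$, layer $\ell$ consists of the indices $i$ with $2^{-\ell-1}<p_1+\dots+p_i\le2^{-\ell}$. Take a nonempty layer. Let $\iota$ be its first index, $S$ the rest of the layer, and $T=\{1,\dots,\iota\}$. Then
$$p(S)\le2^{-\ell-1}<p(T)\le2^{-\ell}.$$

Fix $u$ and $k$, and put $Z_j=\langle u,d_j^k\rangle/p_j$. Let $\bar Z$ and $\bar Z_T$ be the $p$-weighted averages of $Z_j$ over all indices and over $T$. Thus $\bar Z_T=\langle u,d_T^k\rangle/p(T)$, where $d_T^k=\sum_{j\in T}d_j^k$. Jensen's inequality gives
$$p(S)(\bar Z-\bar Z_T)^2\le\sum_{j\in T}p_j(Z_j-\bar Z)^2.$$
Write $Z_j=(Z_j-\bar Z)+(\bar Z-\bar Z_T)+\bar Z_T$. Since $S$ and $T$ are disjoint,
$$\sum_{j\in S}p_jZ_j^2\le3\,\mathbb E[\langle u,\xi^k\rangle^2|\mathcal F^k]+\frac3{p(T)}\langle u,d_T^k\rangle^2.$$
Take $u=G_ta_i$, take expectations, and sum over $k$ and over $t<m_i$. By (12),
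$$\sum_{t<m_i}\sum_{j\in S}\langle a_i,G_ta_j\rangle^2s_j\le90p_is_i+\frac3{p(T)}\sum_{k,t}\mathbb E\langle a_i,G_td_T^k\rangle^2. \tag{14}$$

Divide (14) by $s_i$ and sum over $i\in S$. Since $s_j/s_i+s_i/s_j\ge2$, the left side is at least $\mathcal N(S)^2$. For the right side, (13) gives
$$\sum_{i\in S}\sum_{k,t}\mathbb E\langle a_i,G_td_T^k\rangle^2\le\tfrac52\sum_k\mathbb E\|d_T^k\|^2\le\tfrac52\|A_T\|\sum_{j\in T}\mathcal E_j\le\tfrac52\|A_T\|\,p(T)s_\iota.$$
Since $s_i\ge s_\iota$ on $S$, we conclude from (11) that
$$\mathcal N(S)^2\le90p(S)+\tfrac{15}2\|A_T\|\le75\cdot2^{-\ell/2}.$$
By (13) and (11), also $\mathcal N(\{\iota\})^2\le\frac52\|a_\iota\|^2\le\frac52\|A_T\|\le10\cdot2^{-\ell/2}$. The whole layer therefore has $\mathcal N\le12\cdot2^{-\ell/4}$, and summing over $\ell$ gives the bound $76$.

*Step 4: the interaction is at least of order $\operatorname{tr}A$, minus a term of order $\eta_\Sigma$.* Let $S=\{1,\dots,n\}$ and $n_t=|\{i:m_i\le t\}|$. Each $A_i$ has rank one, so $G_t^{1/2}A_{S(t)}G_t^{1/2}$ equals $AG_t$ minus a matrix of rank at most $n_t$. By the Eckart–Young theorem, its squared Frobenius norm is at least the sum of the squared eigenvalues of $AG_t$ with the $n_t$ largest omitted. It is therefore at least
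$$\sum_\alpha\min\big(\alpha^2g_t(\alpha)^2,(t+1)^{-2}\big)-n_t(t+1)^{-2},$$
where $\alpha$ runs over the eigenvalues of $A$ with multiplicity.

Now sum over $t$. If $\alpha\le1$, then $\alpha g_t(\alpha)\le\alpha(1-\alpha)^t\le(t+1)^{-1}$, so $\alpha$ contributes at least $\alpha/4$ by (13). If $\alpha>1$, the term $t=0$ contributes $1\ge\alpha/4$. Furthermore,
$$\sum_tn_t(t+1)^{-2}\le\sum_i\frac1{m_i}\le2\eta_\Sigma.$$
Step 3 now gives $\frac14\operatorname{tr}A-2\eta_\Sigma\le76^2$. This is the first claim, with $C_0=4\cdot76^2$.

*Step 5: complexity.* If $\rho=0$, the complexity is infinite. Otherwise, Lemma 4.3 and the first claim give
$$\rho\le2\lambda\mu\le2(C_0+8)\max(1,\eta_\Sigma)\,\mu/\bar L,$$
so the complexity is at least $\bar L/(2(C_0+8)\mu)$.

If $N\ge2$, each $v_i$ is linearly independent of some $v_j$, so $\rho\le\eta_{\min}$ by Lemma 4.3. The cost is at least $n\eta_{\min}$, so the complexity is also at least $n$. ∎

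## Appendix C: Proofs of Corollaries

**Proof of Corollary 5.1.** Take $i$ with $K_i=K_{\max}$. The set $\{i\}$ is admissible, and $\eta_i=p_i$ gives $Q(\{i\})=K_{\max}^2$. Hence $\Lambda=K_{\max}$ and $J=1$, and Theorem 4.2 applies. ∎

**Proof of Corollary 5.2.** There is only one nonempty band, so $J=1$ and Theorem 4.2 gives the first claim. In the second setting, $K_i=\bar L$, and the largest admissible sets have $\lfloor nL/\bar L\rfloor\ge1$ elements. For these sets, $Q(S)$ lies between $L\bar L/(2\eta)$ and $L\bar L/\eta$. Finally, $L\le\min(\bar L,\sqrt{L\bar L/\eta})$. ∎

**Proof of Corollary 6.1.** Here $K_i=L_i$. The proposed distribution has cost at most $2$ and $\eta_{\min}\ge\frac1n$. It also has $\eta_i\ge L_i/(m\hat L)$ for $i\le m$. A set $S$ with $\min_{i\in S}K_i>\hat L$ lies in $\{1,\dots,m\}$, so
$$Q(S)\le\sum_{i\le m}\frac{L_i\,m\hat L}n=\frac{m^2\hat L^2}n\le4\hat L^2.$$
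Since $L\le\hat L$, we get $\Lambda\le2\hat L$. By Theorem 4.1, the worst-case complexity is at most $2\max(8n,80\hat L/\mu)$.

Conversely, take any distribution with $p_i=\frac1n$. Its cost is at least $n\eta_{\min}$, so by (10) its worst-case complexity is at least $n$. We may therefore assume $\hat L\ge n\mu$.

Take $c_i=L_i/n$ for $i\le m$ and $c_i=0$ otherwise. Then $\mu\le c=m\hat L/n\le L$, so this problem is in the class. If $\rho>0$ on it, Cauchy–Schwarz and Lemma 4.4 give
$$\frac{n(\lambda c)^2}{\eta_\Sigma+m\lambda c}\le\Gamma<24.$$
Hence $\lambda c\le24m/n+\sqrt{24\eta_\Sigma/n}$, and so
$$\lambda\hat L\le24+\sqrt{24\eta_\Sigma}\le29\max(1,\eta_\Sigma).$$
By (10), the worst-case complexity is at least $\hat L/(58\mu)$. ∎

## References

[1] M. Morin and P. Giselsson. Sampling and update frequencies in proximal variance-reduced stochastic gradient methods. arXiv:2002.05545, 2020.

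[2] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[3] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[4] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015.

[5] D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. arXiv:1901.08689, 2019.

[6] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075, 2014.

[7] R. M. Gower, P. Richtárik and F. Bach. Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. arXiv:1805.02632, 2018.

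[8] X. Qian, Z. Qu and P. Richtárik. SAGA with arbitrary sampling. arXiv:1901.08669, 2019.

[9] X. Qian, Z. Qu and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481, 2019.

[10] O. Sebbouh, N. Gazagnadou, S. Jelassi, F. Bach and R. M. Gower. Towards closing the gap between the theory and practice of SVRG. *NeurIPS*, 2019.

[11] F. Hanzely and P. Richtárik. One method to rule them all: Variance reduction for data, parameters and many new methods. arXiv:1905.11266, 2019.

[12] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.

[13] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[14] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

[15] A. Défossez and F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

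[16] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2004.
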